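# How Much of the Treatment Mechanism Does Collaborative Estimation Need? Minimax Bounds for Sparse Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative double robustness says that a treatment mechanism need only adjust for the covariates on which the error of the initial outcome regression depends. In practice these covariates are unknown. We determine how much additional adjustment makes up for not knowing them.

We consider a treatment specific mean with a bounded outcome, strict positivity and an unknown covariate distribution. The error of the initial regression has $L^2$ norm at most $\rho$ and is an otherwise arbitrary function of $s$ unknown covariates out of $p$. The statistician is given the exact treatment mechanism for every set of at most $m$ covariates. Suppose that $2s\le m\le \min(p/2,p^{1-a})$ for a fixed $a>0$, and that $s\log p\le\sqrt n$ or $m\log p\le n$. We prove that the minimax mean squared error, in the worst case over the supplied functions, has order
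$$\frac1n+\frac sm\min\Big\{\rho^2,\frac{s\log p}{n}\Big\}.$$

Now let $\rho$ be fixed, $p\to\infty$, $s\le m\le p^{1-a}$ and $s\log p=o(\sqrt n)$. Then the root-$n$ rate is attainable exactly when $m$ is at least of order $s^2\log p$. Under a nondegenerate outcome variance, uniformly asymptotically normal root-$n$ estimation is possible exactly when $m/(s^2\log p)\to\infty$. With known covariates, $m=s$ suffices. The lower bound applies to all estimators.

## 1 Introduction

Van der Laan and Gruber (2009) showed that the two nuisance parameters of a double robust estimator can share the work of removing bias. Suppose that an initial outcome regression $Q$ differs from the true regression $Q_0$ by a function of a subvector $W_S$ of the covariates. Then the efficient influence curve is an unbiased estimating function at the reduced treatment mechanism $P(A=1\mid W_S)$. This remains true if $S$ is enlarged. Their collaborative targeted maximum likelihood estimator (C-TMLE) uses the outcomes to search for such a mechanism.

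Their asymptotic linearity theorem assumes that the search succeeds, in the sense that the selected mechanism leaves a bias of order $o_P(n^{-1/2})$. This article asks how far any search can succeed.

To isolate the cost of the search, we supply the exact mechanism $P(A=1\mid W_T)$ for every set $T$ of at most $m$ covariates. The parameter $m$ represents the largest adjustment set whose mechanism can be trusted. We also promise that $Q_0-Q$ depends on at most $s\le m$ of the $p$ covariates. So one of the supplied mechanisms gives an exactly unbiased estimator with variance $O(1/n)$.

This promise does not guarantee the root-$n$ rate. In the asymptotic regime of the abstract, that rate requires $m$ to be at least of order $s^2\log p$, and this order suffices. Even if the error of the initial regression depends on a single covariate, mechanisms on a diverging number of covariates are needed.

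The estimator that attains the bound first chooses additional covariates for their ability to predict treatment, without using the outcomes. Adjusting for them makes the sampling errors of all candidate estimators nearly equal. An outcome-driven search among the candidates then costs little.

**An overview of relevant literature**

Two cases of the problem are classical. If the full mechanism is known, inverse weighting attains the root-$n$ rate. If neither nuisance function is restricted, uniform consistency is impossible (Robins and Ritov, 1997). Theorem 2 of van der Laan and Gruber (2009) covers the case of a known set $S$.

Later collaborative methods include those of Ju et al. (2018, 2019), Benkeser et al. (2020) and de Aguas (2026). The theory in this line of work gives sufficient conditions for particular estimators. For example, the asymptotic linearity theorem of de Aguas (2026) assumes that the selected candidate inherits the small remainder of an oracle candidate. We know of no earlier minimax bound in terms of the size of the available reduced mechanisms.

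Minimax bounds for this parameter are known under smoothness assumptions (Robins et al., 2009). Balakrishnan et al. (2023) and Bonvini et al. (2024) give bounds for such functionals in terms of the accuracy of pilot estimators of the full nuisance functions. In sparse linear models, Belloni et al. (2014) showed that including predictors of treatment protects inference against selection errors. Our upper bound shares that principle, but the treatment mechanism need not be sparse. Athey et al. (2018) need no treatment model when the outcome regression is sparse and linear. Our residual has no specified functional form.

Loh and Vansteelandt (2021) select confounders by the stability of the effect estimate under further adjustment. Our selection step uses this idea, in the pairwise form of Goldenshluger and Lepski (2011). Ghosh and Rothenhäusler (2025) handle an unknown valid adjustment set by changing the target population, whereas our target is fixed.

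The proofs borrow several tools. The upper bound combines correlation reduction by random conditioning (Montanari, 2008; Raghavendra and Tan, 2012) with the multiplicative update of Cesa-Bianchi et al. (2007). The lower bound uses secret sharing (Shamir, 1979). It also hides a variable inside the covariates, as in Robins and Ritov (1997) and Shah and Peters (2020). Its main new ingredient is the latent variable model of Lemma 4.

### 1.1 Organization of article

Section 1.2 defines the problem and states the main theorem. Section 2 presents the estimator, and Section 3 bounds its risk. Section 4 proves the lower bound. Section 5 derives the thresholds for estimation and inference, and Section 6 discusses what remains open.

### 1.2 The estimation problem and the main result

We observe $n\ge2$ independent copies of $O=(W,A,AY)\sim P$, where $W\in[0,1]^p$, $A\in\{0,1\}$ and $Y\in[0,1]$. Let
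$$Q_0(W)=E_P(Y\mid A=1,W),\qquad g_0(W)=P(A=1\mid W),\qquad \Psi(P)=E_PQ_0(W).$$
We write $Pf=\int f\,dP$ and $[p]=\{1,\dots,p\}$. The letters $c,C$ denote positive universal constants that may change from line to line.

Fix $\eta\in(0,1/3]$, $\rho\in(0,1]$ and integers $1\le s\le m\le p$. The statistician is given an initial regression $Q:[0,1]^p\to[0,1]$, treated as fixed, and a collection $G=(g_T:|T|\le m)$ of functions $g_T:[0,1]^T\to[\eta,1]$. The model $\mathcal M(Q,G)$ consists of all $P$ that satisfy three conditions.

**Positivity:** $g_0(W)\ge\eta$ almost surely.

**Correct reduced mechanisms:** $P(A=1\mid W_T)=g_T(W_T)$ almost surely, for every $|T|\le m$.

**Sparse residual:** $P(Q_0-Q)^2\le\rho^2$, and $Q_0-Q$ is almost surely a function of $W_{S_0}$ for some set $S_0=S_0(P)$ with $|S_0|\le s$.

The minimax risk is
$$R_n=\sup_{Q,G}\ \inf_{\psi_n}\ \sup_{P\in\mathcal M(Q,G)}E_P\{\psi_n-\Psi(P)\}^2,$$
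where the outer supremum is over nonempty models. An estimator may use $Q$, $G$ and all the data in any way. In particular, it may fit mechanisms on more than $m$ covariates. Put
$$\ell=s\log(ep/s),\qquad \Delta=\frac sm+\frac\ell n .$$

**Theorem 1 (Minimax risk).** *If $2s\le m\le p/2$, then*
$$c\left[\frac1n+\frac sm\min\Big\{\rho^2,\frac{s\log(p/m)}n\Big\}\right]\le R_n\le \frac C{\eta^2}\left[\frac1n+\Delta\min\Big\{\rho^2,\frac\ell n\Big\}\right].\tag{1}$$
*Suppose also that $m\le p^{1-a}$ for some $a>0$, and that $s\log p\le\sqrt n$ or $m\log p\le n$. Then, with constants depending only on $a$ and $\eta$,*
$$R_n\asymp\frac1n+\frac sm\min\Big\{\rho^2,\frac{s\log p}n\Big\}.\tag{2}$$

**Proof.** The two bounds in (1) are Theorems 2 and 3 below. For (2), note that $\log(p/m)\ge a\log p$ and $\ell\le2s\log p$. If $s\log p\le\sqrt n$, then $(\ell/n)^2\le4/n$. If $m\log p\le n$, then $\Delta\le3s/m$. □

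Under the conditions of (2), the risk is of order $1/n$ exactly when $m$ is at least of order $\min(ns\rho^2,\ s^2\log p)$. This quantifies the principle of van der Laan and Gruber that a better initial regression needs less adjustment. The quality of $Q$ begins to lower the requirement only when $\rho^2$ falls below $s\log p/n$.

## 2 A collaborative estimator with additional adjustment

In Sections 2 and 3 we assume $2s\le m\le p$.

### 2.1 Two identities for reduced mechanisms

Let $h_T=1/g_T$, so that $1\le h_T\le1/\eta$. The first identity below is collaborative double robustness.

**Lemma 1.** *Let $P\in\mathcal M(Q,G)$ and $|T|\le m$.*

*(a) If $S_0\subset T$, then $P\{Q+Ah_T(Y-Q)\}=\Psi(P)$.*

*(b) If $T'\subset T$, then $P\{A(h_T-h_{T'})^2\}=Ph_T-Ph_{T'}$.*

**Proof.** For every bounded function $f$ of $W_T$ we have $P(Ah_Tf)=Pf$. Taking $f=Q_0-Q$ gives (a). For (b), expand the square and use $P(Ah_T^2)=Ph_T$ and $P(Ah_Th_{T'})=P(Ah_{T'}^2)=Ph_{T'}$. □

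By (b), the squared changes of the weights along an increasing chain of adjustment sets sum to at most $1/\eta$. Most steps of a long chain therefore change the weights very little. The estimator learns a distribution over adjustment sets for which this holds on average, whichever small set is added next.

### 2.2 A template for the estimator

Let $\mathcal B$ be the collection of subsets of $[p]$ of size at most $2s$, and let $k=\lfloor m/(2s)\rfloor$. Then $\log|\mathcal B|\le2\ell$ and $1/k\le4s/m$.

For a distribution $\pi$ on $\mathcal B$, let $\nu(\pi)$ be the law of the random set $T=B_1\cup\dots\cup B_t$. Here $t$ is uniform on $\{0,\dots,k-1\}$, and the $B_j$ are independent draws from $\pi$. Note that $|T\cup B|\le m$ for every $B\in\mathcal B$.

**Split the sample.** Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $P_n'$ be the empirical distribution of the last $n_2$ observations.

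**Learn the additional adjustment.** Start with $w_1(B)=1$ for all $B\in\mathcal B$. For $i=1,\dots,n_1$, let $\pi_i$ be proportional to $w_i$, and set
$$f_i(B,O)=\eta^2A\,E_{T\sim\nu(\pi_i)}(h_{T\cup B}-h_T)^2(W),\qquad w_{i+1}(B)=w_i(B)\{1+f_i(B,O_i)\}.$$
We have $0\le f_i\le1$. This step does not use the outcomes.

**Construct the candidates.** For $B\in\mathcal B$, define
$$\bar h_B=\frac1{n_1}\sum_{i=1}^{n_1}E_{T\sim\nu(\pi_i)}h_{T\cup B},\qquad D_B=Q+A\bar h_B(Y-Q),\qquad \psi_{n,B}=P_n'D_B.$$

**Select the most stable candidate.** Let
$$S_n\in\arg\min_{|S|\le s}\ \max_{|S'|\le s}|\psi_{n,S\cup S'}-\psi_{n,S}|,\qquad \psi_n^*=\psi_{n,S_n}.$$

## 3 Asymptotic linearity and risk of the estimator

### 3.1 The candidate weights are uniformly close

**Lemma 2.** *Let $\Gamma=\eta^2\max_{B\in\mathcal B}P\{A(\bar h_B-\bar h_\emptyset)^2\}$, which is a function of the first $n_1$ observations. Then $E\Gamma\le24\Delta$.*

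**Proof.** Write $a_i(B)=Pf_i(B,\cdot)$. This depends only on $O_1,\dots,O_{i-1}$. By Jensen's inequality,
$$\Gamma\le\max_B\frac1{n_1}\sum_ia_i(B).$$
Let $T_t=B_1\cup\dots\cup B_t$, with the $B_j$ drawn independently from $\pi_i$. Lemma 1(b) gives a telescoping sum, with expectation over the $B_j$ only:
$$\sum_B\pi_i(B)a_i(B)=\frac{\eta^2}k\sum_{t=0}^{k-1}E\{Ph_{T_{t+1}}-Ph_{T_t}\}\le\frac1k.\tag{3}$$

Define
$$\Omega=\sum_Bw_{n_1+1}(B),\qquad \Lambda=\sum_B\frac{\exp\{\frac12\sum_ia_i(B)\}}{w_{n_1+1}(B)}.$$
Step $i$ multiplies the total weight by $1+\sum_B\pi_i(B)f_i(B,O_i)$. Hence (3) gives $E\Omega\le|\mathcal B|e^{n_1/k}$.

Since $(1+x)^{-1}\le1-x/2$ on $[0,1]$, the conditional mean of $\{1+f_i(B,O_i)\}^{-1}$ given the past is at most $e^{-a_i(B)/2}$. Each summand of $\Lambda$ therefore has mean at most one, and $E\Lambda\le|\mathcal B|$.

Finally, $e^{n_1\Gamma/2}\le\Omega\Lambda$. Take logarithms and apply Jensen's inequality to each factor. Using $n_1\ge n/3$, we obtain
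$$E\Gamma\le\frac2k+\frac{4\log|\mathcal B|}{n_1}\le\frac{8s}m+\frac{24\ell}n.\qquad\square$$

### 3.2 The upper bound

**Theorem 2.** *Let $2s\le m\le p$. For every $Q$, $G$ and $P\in\mathcal M(Q,G)$,*
$$\psi_n^*-\Psi(P)=(P_n'-P)D_\emptyset+\mathrm{Rem}_n,\qquad E\,\mathrm{Rem}_n^2\le\frac C{\eta^2}\,\frac{\Delta\ell}n.\tag{4}$$
*Moreover,*
$$E\{\psi_n^*-\Psi(P)\}^2\le\frac C{\eta^2}\Big(\frac1n+\frac{\Delta\ell}n\Big),\qquad E\{\psi_{n,\emptyset}-\Psi(P)\}^2\le\frac C{\eta^2}\Big(\frac1n+\Delta\rho^2\Big).$$
*The upper bound in (1) is attained by $\psi_n^*$ if $\rho^2>\ell/n$, and by $\psi_{n,\emptyset}$ otherwise.*

**Proof.** Let $\xi=\max_B|(P_n'-P)(D_B-D_\emptyset)|$. Given the first $n_1$ observations, the functions $D_B-D_\emptyset$ are fixed and bounded by $1/\eta$. Their second moments are at most $\Gamma/\eta^2$. Apply Bernstein's inequality with a union bound over $\mathcal B$, and integrate the tail. With Lemma 2, this gives
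$$E\xi^2\le\frac C{\eta^2}\Big(\frac{\ell\,E\Gamma}n+\frac{\ell^2}{n^2}\Big)\le\frac C{\eta^2}\frac{\Delta\ell}n.$$

If $B\supset S_0$, then $PD_B=\Psi(P)$ by Lemma 1(a). Therefore
$$|\psi_{n,B}-\Psi(P)-(P_n'-P)D_\emptyset|\le\xi\qquad\text{whenever }S_0\subset B\in\mathcal B.\tag{5}$$
So the selection criterion at $S=S_0$ is at most $2\xi$. By the definition of $S_n$, it follows that $|\psi_{n,S_n\cup S_0}-\psi_{n,S_n}|\le2\xi$. Applying (5) to $B=S_n\cup S_0$ gives $|\mathrm{Rem}_n|\le3\xi$, which proves (4). The first risk bound follows because $|D_\emptyset|\le2/\eta$.

The conditional bias of $\psi_{n,\emptyset}$ is
$$P(D_\emptyset-D_{S_0})=P\{A(\bar h_\emptyset-\bar h_{S_0})(Q_0-Q)\}.$$
By the Cauchy–Schwarz inequality, its square is at most $\rho^2\Gamma/\eta^2$. Lemma 2 gives the second risk bound. □

**Remark: Estimated mechanisms.** Suppose that the $h_T$ are replaced by fixed functions $\hat h_T$ with values in $[1,1/\eta]$ and $\max_{|T|\le m}\|\hat h_T-h_T\|_{L^2(P)}\le\zeta$. By the triangle inequality, the right side of (3) becomes $2/k+8\zeta^2$. The right side of (5) becomes $\xi+\rho\zeta$, and the bias bound for $\psi_{n,\emptyset}$ increases by $\rho\zeta$. The upper bound in (1) thus acquires only the product term $C\rho^2\zeta^2/\eta^2$.

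## 4 A lower bound for all estimators

**Theorem 3.** *Let $s\le m\le p/2$, let $N$ be a positive integer, and let $Q\equiv1/2$. There exist a collection $G$, two finitely supported priors on $\mathcal M(Q,G)$, and a number $\delta$ with the following properties.*

**Separation:** *$\Psi=1/2$ under the first prior and $\Psi=1/2+\delta$ under the second, where $\delta>0$ and*
$$\delta^2\ge10^{-6}\,\frac sm\min\Big\{\rho^2,\frac{s\log(p/m)}n\Big\}.$$

**Closeness:** *The total variation distance between the two mixture laws of the sample is at most $\frac12(m/p)^{s/8}+n^2/N^s$.*

**Regularity:** *Under every distribution in either prior, $W$ has finite support, $Y$ is binary, $g_0\in[2/5,2/3]$ and $|Q_0-Q|=\rho/4$.*

*Moreover, the lower bound in (1) holds for all $s\le m\le p/2$.*

The construction uses many candidate sets $S_i$, each carrying its own weak signal about treatment. Under the $i$th alternative, the outcome is correlated with the noise in the $i$th signal. These noises are orthogonal, so the mixture of alternatives is hard to detect. The difficulty is that every mechanism on at most $m$ covariates must be exactly the same under all hypotheses.

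### 4.1 A family of candidate adjustment sets

Put $M=\lfloor(p/m)^{s/2}\rfloor\ge1$ and $r=\lfloor5m/s\rfloor\ge5$.

**Lemma 3.** *There are $s$-element sets $S_1,\dots,S_M\subset[p]$, not necessarily distinct, such that $I(T)=\{i:S_i\subset T\}$ has at most $r$ elements whenever $|T|\le m$.*

**Proof.** Draw the sets independently and uniformly. A fixed $m$-element set $T$ contains $S_i$ with probability at most $(m/p)^s$. Hence
$$\Pr\{|I(T)|>r\}\le\{M(m/p)^s\}^{r+1}\le(m/p)^{5m/2}.$$
There are at most $(ep/m)^m$ such sets $T$. The total failure probability is at most $\{e(m/p)^{3/2}\}^m\le(e/2^{3/2})^m<1$. □

### 4.2 A latent variable model

Let $\gamma=(2r)^{-1/2}$ and $\lambda=(1-\gamma^2)^{1/2}$, so that $\gamma<1/3$ and $\lambda^{2r}\ge1/2$. We define a distribution $\Pi$ of a hidden state $H=(\theta,J,K)$ and signals $X=(X_1,\dots,X_M)$.

- The variables $\theta,J,K$ are independent.
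- The variable $\theta$ equals $-1,0,1$ with probabilities $1/4,1/2,1/4$.
- The variables $J,K$ take values in $[r+1]$, with $\Pi(J>t)=\Pi(K>t)=\lambda^t$ for $0\le t\le r$.
- Given $H$, the signals are independent, take values $\pm1$, and have mean $\gamma\theta$.

Set $\tau=J$ if $\theta\ne0$, and $\tau=\min(J,K)$ if $\theta=0$. We will arrange that any $\tau$ signals disclose the hidden state, as long as $\tau\le r$. Accordingly, for $I\subset[M]$ with $|I|\le r$, let the statistic $F_I$ record $X_I$, whether $\tau\le|I|$, and the value of $H$ if $\tau\le|I|$.

Define
$$u=\begin{cases}-\lambda^{1-2J},&J\le r,\\ \lambda^{-2r},&J=r+1,\end{cases}\qquad \mu_i=u\,(X_i-\gamma\theta),\qquad d=\lambda^{-2r}\,1\{\theta=0,\ J=K=r+1\}.$$
Then $|u|\le2$ and $0\le d\le2$. Writing $\Pi$ also for expectation, we have
$$\Pi(\mu_i\mid H)=0,\qquad \Pi\mu_i^2\le4,\qquad \Pi(\mu_i\mu_j)=0\ \ (i\ne j),\qquad \Pi d=\tfrac12.\tag{6}$$

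Let $A$ be a fair coin. Given $A=1$, draw $(H,X)$ from $\Pi$. Given $A=0$, draw $(H,X)$ from the density $1+\theta/2$ with respect to $\Pi$. For $i\in[M]$ and $\epsilon\in[0,1/6]$, draw $Z\in\{-1,1\}$ with
$$E(Z\mid A,H,X)=\epsilon\{\mu_i+(1-A)\gamma d/2\}.\tag{7}$$
The right side has absolute value at most $\epsilon(2+3\gamma)\le1/2$. The law of $(A,H,X)$ does not depend on $(i,\epsilon)$.

**Lemma 4.** *For every $i\in[M]$ and $\epsilon\in[0,1/6]$:*

*(a) $Z$ and $A$ are independent given $F_I$, whenever $i\in I$ and $|I|\le r$;*

*(b) $EZ=\epsilon\gamma/8$;*

*(c) $\Pr(A=1\mid H,X,Z)\in[2/5,2/3]$.*

**Proof.** (a) Let $t=|I|$. We first establish the identity
$$\operatorname{Cov}_\Pi(\theta,\mu_i\mid F_I)+\gamma\,\Pi(d\mid F_I)=0.\tag{8}$$
On $\{\tau\le t\}$, the value of $\theta$ is known and $d=0$, so both terms vanish.

Now condition on $\tau>t$ and $X_I=x$. Put $a_\pm=\prod_{j\in I}(1\pm\gamma x_j)^{1/2}$, so that $a_+a_-=\lambda^t$. The event $\{\tau>t\}$ equals $\{J>t\}\cap\{\theta\ne0\text{ or }K>t\}$. Hence $J$ is conditionally independent of $(\theta,K)$. Also, the conditional probabilities of $\theta=-1,0,1$ are proportional to
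$$a_-^2,\qquad 2\lambda^t=2a_+a_-,\qquad a_+^2.$$
Thus $\theta+1$ is conditionally binomial with two trials and success probability $\alpha=a_+/(a_++a_-)$. In particular,
$$\operatorname{Var}_\Pi(\theta\mid F_I)=2\alpha(1-\alpha)=\Pi(\theta=0\mid F_I).$$

Since $\Pi(J=j)=\lambda^{j-1}-\lambda^j$ for $j\le r$, and $\Pi(J=r+1)=\lambda^r$,
$$\Pi(u\,1\{J>t\})=\lambda^{-r}-\sum_{j=t+1}^r(\lambda^{-j}-\lambda^{1-j})=\lambda^{-t}.$$
So $\Pi(u\mid F_I)=\lambda^{-2t}$. Because $X_i$ is known and $u$ is conditionally independent of $\theta$,
$$\operatorname{Cov}_\Pi(\theta,\mu_i\mid F_I)=-\gamma\lambda^{-2t}\,\Pi(\theta=0\mid F_I).$$
On the other hand,
$$\Pi(d\mid F_I)=\lambda^{-2r}\lambda^{2(r-t)}\,\Pi(\theta=0\mid F_I)=\lambda^{-2t}\,\Pi(\theta=0\mid F_I).$$
This proves (8).

By Bayes' formula, $\theta d=0$ and (8),
$$E(Z\mid A=0,F_I)=\epsilon\,\frac{\Pi\{(1+\theta/2)\mu_i+\gamma d/2\mid F_I\}}{\Pi(1+\theta/2\mid F_I)}=\epsilon\,\Pi(\mu_i\mid F_I)=E(Z\mid A=1,F_I).$$
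Since $Z$ takes two values, (a) follows.

(b) By (6) and (7), $E(Z\mid A=1)=0$ and $E(Z\mid A=0)=\epsilon\gamma/4$.

(c) The conditional odds of $A=0$ against $A=1$ are
$$\Big(1+\frac\theta2\Big)\Big(1+\frac{Z\epsilon\gamma d/2}{1+Z\epsilon\mu_i}\Big).$$
If $\theta\ne0$, then $d=0$ and the odds are $1/2$ or $3/2$. If $\theta=0$, they are within $2\epsilon\gamma<1/2$ of one. □

### 4.3 Constructing the observed data

We now build covariates from $(H,X,Z)$. All auxiliary draws use fresh independent randomness. Write $\Xi=(A,H,X,Z)$.

**Step 1: Share the hidden state.** Take a prime $q>\max\{M,3(r+1)^2\}$, and label the values of $H$ by distinct nonzero elements of the field $\mathbb F_q$. For $t\in[r]$, let $\kappa_t$ be the label of $H$ if $\tau=t$, and zero otherwise. Let $\varphi_t$ be a uniformly random polynomial over $\mathbb F_q$ of degree at most $t-1$ with constant term $\kappa_t$. For $v\in[M]$, set
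$$U_v=(X_v,\varphi_1(v),\dots,\varphi_r(v))\in\mathbb F_q^{r+1}.$$

Let $|I|\le r$. If $t\le|I|$, the values $(\varphi_t(v))_{v\in I}$ determine $\kappa_t$ by interpolation. If $t>|I|$, they are uniform on $\mathbb F_q^{I}$ whatever $\kappa_t$ is. Therefore $U_I$ determines $F_I$, and the conditional law of $U_I$ given $\Xi$ depends only on $F_I$.

**Step 2: Spread each signal over its candidate set.** For each $v$, draw $(U_{vj})_{j\in S_v}$ in $\mathbb F_q^{r+1}$ uniformly subject to $\sum_{j\in S_v}U_{vj}=U_v$. Let $V_j$ be the list of all $U_{vj}$ with $S_v\ni j$.

Any proper subcollection of the shares of $U_v$ is uniform whatever $U_v$ is. Hence $V_T$ determines $U_{I(T)}$, and its conditional law given $(\Xi,U)$ depends only on $U_{I(T)}$.

**Step 3: Hide the residual.** Fix a table $\omega:[N]^s\to\{-1,1\}$. Draw $L_1,\dots,L_p$ independently and uniformly from $[N]$. Draw signs $Z_1,\dots,Z_p$ uniformly subject to the single constraint
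$$Z=\omega(L_{S_i})\prod_{j\in S_i}Z_j.\tag{9}$$
If $S_i\not\subset T$, then $(L_T,Z_T)$ is uniform and independent of $(\Xi,V)$. If $S_i\subset T$, then $(L_T,Z_T)$ determines $Z$, and its conditional law given $(\Xi,V)$ depends only on $Z$.

**Step 4: Define the observation.** Let $W_j=(V_j,L_j,Z_j)$, coded as a point of $[0,1]$ by an injection that does not depend on $(i,\epsilon,\omega)$. Given all the preceding variables, draw $Y$ from the Bernoulli distribution with mean $1/2+\rho Z/4$. Denote the law of $O$ by $P_{i,\epsilon,\omega}$.

**Lemma 5.** *There is a single collection $G$ such that every $P_{i,\epsilon,\omega}$ belongs to $\mathcal M(Q,G)$, with $Q\equiv1/2$. These distributions have the regularity properties of Theorem 3, and*
$$\Psi(P_{i,\epsilon,\omega})=\frac12+\frac{\rho\epsilon\gamma}{32}.$$

**Proof.** Let $|T|\le m$ and $I=I(T)$, so that $|I|\le r$ by Lemma 3.

Suppose that $S_i\not\subset T$. By Steps 1–3, $W_T$ determines $F_I$, and the conditional law of $W_T$ given $\Xi$ depends only on $F_I$. Hence
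$$\Pr(A=1\mid W_T)=\Pr(A=1\mid F_I).\tag{10}$$
Suppose instead that $S_i\subset T$. The same argument gives $\Pr(A=1\mid W_T)=\Pr(A=1\mid F_I,Z)$. Now $i\in I$, so Lemma 4(a) yields (10) again.

The right side of (10) is a function of $V_T$ that does not depend on $(i,\epsilon,\omega)$. Take it as $g_T$, extended by $1/2$ where it is undefined.

The variables $A$ and $W$ are independent given $(H,X,Z)$. By Lemma 4(c), $g_0$ and all the $g_T$ therefore lie in $[2/5,2/3]$. By (9), $Z$ is a function of $W_{S_i}$, so $Q_0-Q=\rho Z/4$ is a function of $W_{S_i}$ too. Lemma 4(b) gives the value of $\Psi$. □

### 4.4 Proof of Theorem 3

Define $b>0$ and $\epsilon$ by
$$b^2=\min\Big\{\frac{\rho^2}{144},\ \frac{\log(1+M)}{4n}\Big\},\qquad \epsilon=\frac{2b}\rho\le\frac16.$$
The first prior chooses $P_{1,0,\omega}$ with $\omega$ uniform. The second chooses $P_{i,\epsilon,\omega}$ with $i$ and $\omega$ independent and uniform. Lemma 5 gives membership in the model and the regularity properties.

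**Separation.** By Lemma 5, $\delta=b\gamma/16$. Thus $\delta^2=b^2/(512r)\ge b^2s/(2560m)$. Since $\log(1+M)\ge(s/2)\log(p/m)$ and $2560\cdot144<10^6$, the stated bound follows.

**Closeness.** Let $\tilde P_{i,\epsilon}$ be the law of $O$ when the signs $Z_j$ in Step 3 are replaced by independent uniform signs.

The $n$ observed vectors $L_{S_i}$ are distinct except with probability at most $n^2/(2N^s)$. When they are distinct, the values of the random table at these vectors are independent uniform signs. All the observed $Z_j$ are then independent uniform signs, independent of the remaining data. Consequently,
$$\mathrm{TV}\big(E_\omega P_{i,\epsilon,\omega}^n,\ \tilde P_{i,\epsilon}^n\big)\le\frac{n^2}{2N^s}.\tag{11}$$
The same bound holds with $\epsilon$ replaced by zero.

The law $\tilde P_{i,\epsilon}$ is obtained from the law of $(A,H,X,AY)$ by a Markov kernel that does not depend on $(i,\epsilon)$. It therefore suffices to compare the laws of $(A,H,X,AY)$. By (7), the likelihood ratio of the $i$th alternative against $\epsilon=0$ is
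$$\mathcal L_i=1+bA(2Y-1)\mu_i.$$
Let $E_0$ denote expectation at $\epsilon=0$. By (6), $E_0\mathcal L_i\mathcal L_j=1$ for $i\ne j$, and $E_0\mathcal L_i^2\le1+2b^2$. The chi-square divergence of the $n$-sample mixture from the null is thus
$$\frac1{M^2}\sum_{i,j}(E_0\mathcal L_i\mathcal L_j)^n-1\le\frac{e^{2nb^2}-1}M\le\frac{\sqrt{1+M}-1}M\le(1+M)^{-1/2}\le(m/p)^{s/4}.$$
Total variation is at most half the square root of this divergence. Adding (11) for each prior proves the closeness statement.

**The risk bound.** If two priors have parameter values $\delta$ apart, Le Cam's two-point argument bounds the maximal risk below by $\delta^2(1-\mathrm{TV})/4$. Choose $N$ with $N^s\ge4n^2$. Then $\mathrm{TV}\le3/4$, and $R_n\ge\delta^2/16$.

It remains to show that $R_n\ge c/n$. Take $Q(w)=Q_0(w)=1/4+w_1/2$ with binary $Y$, and let $A$ be an independent fair coin, so that $g_T\equiv1/2$. Let $W_2,\dots,W_p$ be zero, and let $W_1$ be Bernoulli with mean $1/2$ or $1/2+1/(4\sqrt n)$. The two sample laws have chi-square divergence at most $e^{1/4}-1$, and their parameters differ by $1/(8\sqrt n)$. This gives $R_n\ge c/n$. Averaging the two risk bounds completes the proof. □

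**Remark: Smooth residuals.** The lower bound survives a limited amount of smoothness. Fix $s$ and $0<\beta<s/4$, and take $N=\lceil(4n^2)^{1/s}\rceil$. In Step 4, let $(L_j,Z_j)$ select one of $2N$ intervals whose lengths and gaps are $1/(4N)$, and let $V_j$ select a point in that interval. The residual is constant on each product of intervals. Using smooth bump functions, it extends to $[0,1]^s$ with $\beta$-Hölder norm $O(\rho N^\beta)$.

We may therefore place the residual in the unit Hölder ball with $\rho^2\asymp n^{-4\beta/s}$. If $\log p\le n^{1-4\beta/s}$, the risk over such residuals is still at least a constant times $\log(p/m)/(mn)$. The constant depends on $s$ and $\beta$.

## 5 Thresholds for estimation and inference

### 5.1 Statistical inference

Let $(p,s,m)$ depend on $n$. Call $P$ *nondegenerate* if $P\{A\operatorname{Var}(Y\mid A=1,W)\}\ge1/16$. We say that *uniform Wald inference is possible* if there are estimators $\psi_n$, and positive statistics $\sigma_n$ bounded by a constant $\bar\sigma$, such that
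$$\sup_x\Big|P\big\{\sqrt n\,(\psi_n-\Psi(P))/\sigma_n\le x\big\}-\Phi(x)\Big|\to0$$
uniformly over $Q$, $G$ and nondegenerate $P\in\mathcal M(Q,G)$. Here $\Phi$ is the standard normal distribution function.

**Theorem 4.** *Fix $\eta$, $\rho$ and $a>0$. Suppose that $p\to\infty$, $s\le m\le p^{1-a}$ and $s\log p=o(\sqrt n)$.*

*(a) $R_n=O(1/n)$ if and only if $\liminf m/(s^2\log p)>0$.*

*(b) Uniform Wald inference is possible if and only if $m/(s^2\log p)\to\infty$.*

**Proof.** For large $n$ we have $m\le p/2$, $\log(p/m)\ge a\log p$ and $s\log p\le n\rho^2$. The separation in Theorem 3 then satisfies
$$n\delta^2\ge10^{-6}\,a\,\frac{s^2\log p}m.\tag{12}$$
The condition on $m$ in either part implies $m\ge2s$ eventually, so that Theorem 2 applies. Also,
$$\Delta\ell\le\frac{2s^2\log p}m+o(1).\tag{13}$$
Part (a) follows from (12), (13) and the risk bounds.

For sufficiency in (b), use $\psi_n^*$. By (4) and (13), $\sqrt n\,\mathrm{Rem}_n\to0$ in $L^2$, uniformly. Given the first $n_1$ observations, $D_\emptyset$ is a fixed function bounded by $2/\eta$. Its variance is at least $1/16$, because $\bar h_\emptyset\ge1$ and $P$ is nondegenerate. Put
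$$\sigma_n^2=\frac n{n_2}\max\Big\{\operatorname{Var}_{P_n'}(D_\emptyset),\frac1{16}\Big\}.$$
The sample variance is uniformly consistent, and the Berry–Esseen theorem, applied conditionally, gives the required convergence.

For necessity, suppose that $m/(s^2\log p)$ is bounded along a subsequence. Along it, (12) gives $\sqrt n\,\delta\ge c'$ for some $c'>0$. Apply Theorem 3 with $N=n^3$, so that the total variation distance between the mixtures tends to zero. All the distributions involved are nondegenerate, since $P(A=1)=1/2$ and $\operatorname{Var}(Y\mid A=1,W)\ge3/16$.

If uniform Wald inference were possible, the probability of $\{\psi_n\le1/2\}$ would tend to $1/2$ under the first mixture. Under the second, its upper limit would be at most $\Phi(-c'/\bar\sigma)<1/2$. This contradicts the convergence in total variation. □

Theorem 4 does not contradict the asymptotic linearity theorem of van der Laan and Gruber (2009), which concerns a fixed distribution and assumes a successful selection. It limits how far that theorem can be strengthened. In the regime above, if $m=O(s^2\log p)$, no choice of loss function, penalty or selector makes uniform Wald inference possible.

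### 5.2 The role of the covariate distribution

The factor $s^2\log p/m$ disappears when the covariate distribution is known.

**Proposition 1.** *If $m\ge2s$ and the law $P_W$ of $W$ is also given, there is an unbiased estimator of $\Psi$ with variance at most $4/(\eta n)$.*

**Proof.** Let $\mathcal H$ be the closed span in $L^2(P_W)$ of the functions of at most $s$ covariates. By positivity, the inner product $\langle f,f'\rangle=P(Aff')$ gives an equivalent norm on $\mathcal H$. If $f$ and $f'$ depend on $W_S$ and $W_{S'}$, then $\langle f,f'\rangle=P_W(g_{S\cup S'}ff')$. So $P_W$ and $G$ determine the inner product on all of $\mathcal H$.

The functional $f\mapsto P_Wf$ has norm at most $\eta^{-1/2}$. Its Riesz representer $h\in\mathcal H$ is therefore known and satisfies $P(Ah^2)\le1/\eta$. Since $Q_0-Q\in\mathcal H$, the sample mean of $Q+Ah(Y-Q)$ is unbiased. Its variance is at most $(1+\eta^{-1/2})^2/n$. □

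### 5.3 Revisiting the additive causal effect

The bounds extend to the additive effect studied by van der Laan and Gruber. Assume two-sided positivity and a sparse residual in each arm. For the upper bound, apply Theorem 2 to each arm. For the lower bound, give the untreated units in Section 4 an independent fair coin as their outcome, with initial regression $1/2$.

## 6 Discussion

Collaborative double robustness identifies an adjustment set of size $s$ that removes all bias. In the regime of Theorem 4, an estimator that must find this set needs mechanisms on order $s^2\log p$ covariates to retain the root-$n$ rate. In our estimator the additional covariates are chosen as predictors of treatment, including those that C-TMLE is designed to discard. They are unnecessary for unbiasedness, but they reduce the noise in the comparison of candidates.

These are worst-case results. The least favorable distributions have strongly dependent covariates with many levels, and Proposition 1 shows that knowledge of the covariate distribution can change the answer. Our estimator enumerates adjustment sets. We make no claim of computational or semiparametric efficiency for it.

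The bounds in (1) need not match in two regimes. When $m=p^{1-o(1)}$, they contain the different logarithms $\log(p/m)$ and $\log(ep/s)$. When both $s\log p\gg\sqrt n$ and $m\log p\gg n$, the upper bound has an additional second order term. We have not determined the exact rate in these regimes.
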